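# A Short Proof of the Utility-Loss Bound for Privacy-Preserving Federated Learning via Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, clients often protect their data by distorting the parameters they upload. The main theorem of Zhang, Chen and Yang [1] bounds the resulting utility loss by a negative conditional variance plus a multiple of a total variation distance. Their argument treats bias and variance separately, using five lemmas and an extra small-bias hypothesis. We prove the bound with one orthogonality identity and one integral. The proof needs fewer hypotheses, gives a two-sided estimate, and yields optimal constants. The statement requires one correction: the utility loss defined in [1] differs from the quantity bounded in its proof. Our theorem concerns the latter. For the printed definition we show that the inequality is false in general, and we characterize when it holds.

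**Keywords:** federated learning, privacy, utility, conditional expectation, total variation

## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [2]. The exchanged updates can still reveal training examples [3], so clients commonly perturb them before upload. This raises the question of how much utility the perturbation costs.

Zhang, Chen and Yang [1] study this question for squared error. Their main theorem [1, Theorem 5.1] states that the utility loss of client $k$ at round $t$ satisfies

$$
\epsilon_{u,t}^{(k)}\le-\mathbb E\big(\mathrm{Var}[\widetilde W_t^{(k)}\mid W_{t-1}^{(k)}]\big)+C_6\cdot \mathrm{TV}\big(P_t^{(k)}\,\|\,\widetilde P_t^{(k)}\big). \tag{1}
$$

Here $P_t^{(k)}$ and $\widetilde P_t^{(k)}$ are the laws of the original parameter $W_t^{(k)}$ and the distorted parameter $\widetilde W_t^{(k)}$, and $C_6$ is an unspecified constant. Their proof splits each squared error into bias and variance and compares the pieces one at a time.

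That split can be avoided. Once the conditional variance is moved to the left of (1), the left side is exactly the difference between the expectations of one bounded function under the two laws. Total variation controls such a difference directly.

### 1.1 Our Contribution

- We give a two-step proof of (1) for the quantity bounded in [1], together with the corresponding lower bound (Theorem 5.1). It uses no lemma of [1] and requires neither small bias nor centered distortion.
- We obtain $C_6=4C_3(C_3+C_4)$ in general and $C_6=C_3^2$ for centered distortion, where $C_3$ and $C_4$ are the norm and bias bounds assumed in [1]. Neither constant can be lowered (Theorem 5.2).
- We settle the version of (1) that uses the printed definition of utility loss (Theorem 5.3). It holds for full-batch updates with conditionally centered noise, and it fails for a mini-batch update on two data points.

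## 2 Related Work

**Privacy-Utility Trade-off.** The no free lunch theorem of [4] uses a lower bound on utility loss in terms of total variation, and [5] carries this approach to other privacy measures. Upper bounds are developed in [6] through total variation and in [7] through the distance between parameters. We know of no proof of (1) other than the one in [1].

**The Original Proof.** The argument in [1] consists of a bias-variance decomposition, two total variation estimates, a bias-gap lemma and a variance-gap lemma. The variance-gap lemma takes $\|\mathbb E\widetilde W_t^{(k)}\|=\|\mathbb EW_t^{(k)}\|$, as holds for centered noise. The final step further assumes that the bias of $W_t^{(k)}$ is at most $C_5$ times the total variation distance.

**Classical Tools.** Both of our steps are standard. The orthogonality identity is the one behind the Rao-Blackwell theorem [8, 9]. The comparison of expectations of a bounded function is a basic property of total variation [10]. Forms of both appear in [1], which uses the law of total variance and compares expectations of the norm. Our simplification is to apply each tool once, to the whole squared error. No bias gap or variance gap then needs to be estimated.

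## 3 Preliminaries

Fix a client $k$ and a round $t$, and abbreviate

$$
W=W_t^{(k)},\qquad \widetilde W=\widetilde W_t^{(k)},\qquad Z=W_{t-1}^{(k)}.
$$

These are random vectors in $\mathbb R^d$, and the optimal parameter $W^*\in\mathbb R^d$ is fixed. Nothing below changes if $Z$ is the previous global parameter $W_{t-1}$, as in the appendix of [1]. Let $P$ and $\widetilde P$ be the laws of $W$ and $\widetilde W$, and put

$$
\mathrm{TV}=\sup_A|P(A)-\widetilde P(A)|,
$$

where $A$ ranges over Borel sets.

**Definition 3.1 (Squared Error and Conditional Variance).** For a random vector $X$, let $\mathrm{GAP}(X)=\mathbb E\|X-W^*\|^2$. Let

$$
\overline W=\mathbb E[\widetilde W\mid Z],\qquad V=\mathbb E\big(\mathrm{Var}[\widetilde W\mid Z]\big)=\mathbb E\|\widetilde W-\overline W\|^2 .
$$

As in the proofs of [1], GAP includes an expectation, and the variance of a vector means the trace of its covariance matrix.

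**Definition 3.2 (Utility Loss).** The utility loss is

$$
\epsilon_u=\mathrm{GAP}(\overline W)-\mathrm{GAP}(W).
$$

**Remark:** The proof of the main theorem of [1] bounds the expression

$$
\big(\mathrm{Var}(\overline W)+\mathrm{Bias}^2(\overline W)\big)-\big(\mathrm{Var}(W)+\mathrm{Bias}^2(W)\big),
$$

where $\mathrm{Bias}(X)=\|\mathbb EX-W^*\|$. This expression equals $\epsilon_u$. The printed definition [1, Definition 3.2] is instead

$$
\epsilon_u^{\mathrm{pr}}=\mathrm{GAP}(W)-\mathrm{GAP}(\widetilde W).
$$

The proof in [1] passes from $\epsilon_u^{\mathrm{pr}}$ to $\epsilon_u$ by reversing the sign and then replacing $\widetilde W$ with $\overline W$. The two quantities are different, so we treat $\epsilon_u$ in Section 5.1 and both signs of $\epsilon_u^{\mathrm{pr}}$ in Section 5.2.

## 4 Privacy-Preserving FL Framework

In the setting of [1], the server follows the protocol but may try to reconstruct private data from the uploads. A client produces its upload in three steps.

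**Step 1: Mini-Batch Generation.** Each local data point enters the batch $\mathcal S$ independently with probability $p$.

**Step 2: Parameter Optimization.** With loss $\mathcal L$ and learning rate $\eta$, the client computes

$$
W=Z-\frac{\eta}{|\mathcal S|}\sum_{x\in\mathcal S}\nabla\mathcal L(Z,x).
$$

We take $W=Z$ if the batch is empty.

**Step 3: Parameter Distortion.** The client uploads $\widetilde W=W+\delta$. We call the distortion *centered* if $\mathbb E\delta=0$, and *conditionally centered* if $\mathbb E[\delta\mid Z]=0$.

The bounds below allow any joint law of $(Z,W,\widetilde W)$ that meets their hypotheses. The specific protocol is needed only for the counterexample.

## 5 Theoretical Analysis

We use the two standing assumptions of [1].

**Assumption 5.1.** Almost surely, $\|W\|\le C_3$ and $\|\widetilde W\|\le C_3$.

**Assumption 5.2.** The means satisfy $\|\mathbb EW-W^*\|\le C_4$ and $\|\mathbb E\widetilde W-W^*\|\le C_4$.

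### 5.1 Upper Bound for Utility Loss

The following theorem contains (1). Its proof is in Appendix A.

**Theorem 5.1 (Bound for Utility Loss).** *Under Assumptions 5.1 and 5.2,*

$$
|\epsilon_u+V|\le C_6\cdot\mathrm{TV},\qquad C_6=4C_3(C_3+C_4).
$$

*In particular,*

$$
\epsilon_u\le-\mathbb E\big(\mathrm{Var}[\widetilde W\mid Z]\big)+C_6\cdot\mathrm{TV}. \tag{2}
$$

*If the distortion is centered, the same conclusions hold with $C_6=C_3^2$ under Assumption 5.1 alone.*

**Remark:** Let $R$ be the supremum of $\|w\|$ over the supports of $P$ and $\widetilde P$. Collecting the terms in the proof of [1] gives the constant $2RC_3+(C_3+2C_5)C_4$, which is at least $2R^2$. For centered distortion, Theorem 5.1 applied with $C_3=R$ gives $R^2$. The shorter proof therefore also improves the constant.

The next theorem, proved in Appendix B, shows that no further improvement is possible.

**Theorem 5.2 (Optimal Constants).** *For any $C_3,C_4>0$, the constant $4C_3(C_3+C_4)$ is the smallest for which (2) holds for all joint laws and all $W^*$ satisfying Assumptions 5.1 and 5.2. Among centered distortions, the smallest such constant is $C_3^2$.*

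### 5.2 Utility Loss under the Printed Definition

With the printed definition, (1) becomes

$$
\epsilon_u^{\mathrm{pr}}\le -V+C\cdot\mathrm{TV}. \tag{3}
$$

The following theorem describes when this is true. Its proof is in Appendix C.

**Theorem 5.3 (Scope of the Printed Inequality).** *Let Assumptions 5.1 and 5.2 hold, and let $C_6$ be as in Theorem 5.1.*

*(a) If $V\le c\cdot\mathrm{TV}$, then (3) holds with $C=c+C_6$. Conversely, (3) implies $V\le(C+C_6)\cdot\mathrm{TV}$.*

*(b) If the distortion is conditionally centered, then*

$$
\epsilon_u^{\mathrm{pr}}=-V+\mathbb E\big(\mathrm{Var}[W\mid Z]\big).
$$

*If in addition $W$ is a function of $Z$, as for a full-batch update, then (3) holds for every $C\ge0$.*

*(c) For each $q\in[0,1]$ there is an instance of the protocol of Section 4 with $C_3=4$, $\mathbb EW=\mathbb E\widetilde W=W^*$ and $\mathrm{TV}=q$, in which (3) fails whenever $Cq<1/2$.*

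*Parts (a) and (c) remain true when $\epsilon_u^{\mathrm{pr}}$ is replaced by $-\epsilon_u^{\mathrm{pr}}$.*

**Remark:** The instances in (c) have centered noise and zero bias, so they also meet the additional hypotheses used in the proof of [1]. No constant $C$ works for all of them, and none works at $q=0$. Thus the printed statement must be corrected before it can be proved, and changing its sign is not enough.

## 6 Conclusion and Future Works

The utility-loss bound of [1] follows from orthogonality and a single comparison of expectations, with optimal constants. The proof also identifies the source of the term $-V$: it is the error removed by replacing the upload $\widetilde W$ with its conditional mean $\overline W$. The upload itself does not receive this gain. The sampling and trade-off results of [1], which we have not re-proved, should be read with this distinction in mind. A natural next question is how much of the gain can be realized by averaging several uploads within a fixed privacy budget.

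## References

[1] X. Zhang, K. Chen and Q. Yang. Towards achieving near-optimal utility for privacy-preserving federated learning via data generation and parameter distortion. arXiv:2305.04288, 2023.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] L. Zhu, Z. Liu and S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

[4] X. Zhang, H. Gu, L. Fan, K. Chen and Q. Yang. No free lunch theorem for security and utility in federated learning. *ACM Trans. Intell. Syst. Technol.* 14(1), 2022. arXiv:2203.05816.

[5] X. Zhang, M. Xu and W. Chen. A unified learn-to-distort-data framework for privacy-utility trade-off in trustworthy federated learning. arXiv:2407.04751, 2024.

[6] X. Zhang, Y. Kang, L. Fan, K. Chen and Q. Yang. A meta-learning framework for tuning parameters of protection mechanisms in trustworthy federated learning. arXiv:2305.18400, 2023.

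[7] X. Zhang et al. Probably approximately correct federated learning. arXiv:2304.04641, 2023.

[8] C. R. Rao. Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37, 81–91, 1945.

[9] D. Blackwell. Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* 18, 105–110, 1947.

[10] A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *Int. Stat. Rev.* 70(3), 419–435, 2002.

## A Analysis for Theorem 5.1

*Proof.* **Orthogonality.** The vector $\overline W-W^*$ is a bounded function of $Z$, and $\mathbb E[\widetilde W-\overline W\mid Z]=0$. Hence $\mathbb E\langle\overline W-W^*,\widetilde W-\overline W\rangle=0$, and

$$
\mathrm{GAP}(\widetilde W)=\mathrm{GAP}(\overline W)+V. \tag{4}
$$

Subtracting $\mathrm{GAP}(W)$ and writing $f(w)=\|w-W^*\|^2$ gives

$$
\epsilon_u+V=\mathbb Ef(\widetilde W)-\mathbb Ef(W). \tag{5}
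$$

**Comparing expectations.** Suppose $a\le f\le b$ on the ball $\|w\|\le C_3$. There we have $f(w)=a+\int_a^b\mathbf 1\{f(w)>s\}\,ds$, so

$$
|\epsilon_u+V|=\left|\int_a^b\big(\widetilde P(f>s)-P(f>s)\big)\,ds\right|\le(b-a)\cdot\mathrm{TV}.
$$

To choose $a$ and $b$, let $r=\max\{\|W^*\|,C_3\}$. Since $\|W^*\|\le\|\mathbb EW\|+C_4$, we have $r\le C_3+C_4$. On the ball, $0\le r-C_3\le\|w-W^*\|\le r+C_3$. We may therefore take

$$
b-a=(r+C_3)^2-(r-C_3)^2=4C_3r\le4C_3(C_3+C_4).
$$

If $\mathbb E\widetilde W=\mathbb EW$, the linear and constant terms of $f$ cancel in (5). We may then use $f(w)=\|w\|^2$, with $a=0$ and $b=C_3^2$. ∎

## B Analysis for Theorem 5.2

*Proof.* Both constants suffice by Theorem 5.1. For necessity, take $d=1$ and $Z$ constant.

**Centered distortion.** Let $W=W^*=0$, and let $\widetilde W=\pm C_3$ with equal probabilities. Then $\mathrm{TV}=1$, and (5) gives $\epsilon_u+V=C_3^2$.

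**General distortion.** Fix $0<q\le\min\{1,C_4/C_3\}$. Let $W=C_3$ and $W^*=C_3+C_4-2qC_3$. Let $\widetilde W=-C_3$ with probability $q$, and $\widetilde W=C_3$ otherwise. The two biases are $|C_4-2qC_3|\le C_4$ and $C_4$, so both assumptions hold. Also $\mathrm{TV}=q$, and (5) gives

$$
\frac{\epsilon_u+V}{\mathrm{TV}}=(C_3+W^*)^2-(C_3-W^*)^2=4C_3(C_3+C_4-2qC_3).
$$

Letting $q\to0$ completes the proof. ∎

## C Analysis for Theorem 5.3

*Proof.* **(a)** By (5), $\epsilon_u^{\mathrm{pr}}=-(\epsilon_u+V)$. Theorem 5.1 therefore gives, for either sign,

$$
V-C_6\cdot\mathrm{TV}\ \le\ V\pm\epsilon_u^{\mathrm{pr}}\ \le\ V+C_6\cdot\mathrm{TV}.
$$

The right inequality proves the first claim, and the left one proves the converse.

**(b)** Here $\mathbb E[W\mid Z]=\overline W$. Applying the argument for (4) to $W$ gives

$$
\mathrm{GAP}(W)=\mathrm{GAP}(\overline W)+\mathbb E\big(\mathrm{Var}[W\mid Z]\big).
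$$

Subtracting (4) yields the stated identity. If $W$ is a function of $Z$, then $\mathrm{Var}[W\mid Z]=0$.

**(c)** Take one client with data $\{-1,1\}$ and loss $\mathcal L(w,x)=w^2/2-wx$. The average loss is $w^2/2$, so $W^*=0$. Let $Z=0$, $\eta=1$ and $p=1/2$. Then $W$ is the batch mean, or $0$ for the empty batch. It takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$.

Independently of the batch, let $\delta$ equal $3$ or $-3$ with probability $q/2$ each, and $0$ otherwise. Both $W$ and $\widetilde W$ have mean $0$ and absolute value at most $4$. Moreover, $\widetilde P=(1-q)P+qQ$ for a law $Q$ on $\{\pm2,\pm3,\pm4\}$. Since $P$ and $Q$ have disjoint supports, $\mathrm{TV}=q$. Finally,

$$
\mathrm{GAP}(W)=\tfrac12,\qquad V=\mathrm{GAP}(\widetilde W)=\tfrac12+9q,\qquad \epsilon_u^{\mathrm{pr}}=-9q.
$$

Thus $V\pm\epsilon_u^{\mathrm{pr}}\ge1/2$, and (3) with either sign requires $Cq\ge1/2$. ∎
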